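\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\hfill$\blacksquare$\par\medskip}
\allowdisplaybreaks

\begin{document}

\title{A Battery Size Law for Age-Minimal Energy Harvesting Sensors with Incremental Poisson Recharges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An energy harvesting sensor with a battery of size $B$ is considered. Energy arrives in single units according to a unit-rate Poisson process. Each status update costs one unit and is delivered instantly and without error. Updates are scheduled online to minimize the long term average of a penalty $p$ of the {\it age of information}, where $p$ is nondecreasing, nonconstant on $(0,\infty)$, and integrable against $e^{-t}$. The minimum $\lambda_B$ and optimal thresholds are obtained from one explicit recursion. It is then shown that $\lambda_B$ obeys a {\it battery size law} $B=I(\lambda_B)+O(1)$, where $I$ is an explicit integral and the error bound depends on $p$ but not on $B$. The law gives the battery needed for any attainable target to within a bounded number of units, and it yields polynomial or exponential convergence of $\lambda_B$ according to the behavior of $p$ near age $1$. When $p$ is analytic with positive derivative, the error in the law is shown to have an asymptotic expansion {\it to all orders}. For the average age itself, this gives $\lambda_B=\frac12+\frac{\pi^2}{2(B+\kappa)^2}+\frac{\pi^4}{9(B+\kappa)^4}+O(B^{-5})$ for a constant $\kappa$.
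\end{abstract}

\section{Introduction}

A sensor runs on harvested energy and reports its measurements to a destination. The destination pays a penalty that grows with the {\it age of information}, the time since the last report. Energy arrives one unit at a time according to a Poisson process, and the sensor can store at most $B$ units. We determine how the best {\it online} performance depends on $B$.

The cost of finite storage has mostly been studied for throughput and related utilities. Reference \cite{shaviv} gives policies with a constant gap from the optimum, and \cite{srivastava} gives policies whose loss vanishes as the battery grows. Age of information was first analyzed in queues \cite{kaul}, and later with controlled sampling and nonlinear penalties \cite{sun}. Energy harvesting sources appear in \cite{yates,elif}. Nonlinear penalties, including the probability that the age exceeds a deadline, are evaluated for uncontrolled updates in \cite{zheng}.

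For the present model with the linear penalty, \cite{wu} solves the cases $B=1$ and $B=\infty$, and shows that the optimal age is at most $\frac12+O((\log B)^2/B^2)$. Our starting point is the work of Arafa, Yang, Ulukus and Poor \cite{source}. It proves that renewal policies are optimal among uniformly bounded policies, and finds the optimal thresholds for $B=2$. The same authors treat every $B$ in \cite{journal}, where the thresholds are expressed through the optimal age and the latter is found by bisection. Independently, Bacinoglu, Sun, Uysal and Mutlu \cite{bac1,bac2} prove that monotone threshold policies are optimal. Reference \cite{bac2} covers unbounded penalties of subexponential growth, shows that the penalty at the smallest threshold equals the optimal value, and computes the thresholds numerically. These works settle the form of the optimal policy, but leave the optimal value to a separate search for each $B$.

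In this work, we characterize the optimal value $\lambda_B$ as a function of $B$. We allow every nondecreasing penalty $p$ that is nonconstant on $(0,\infty)$ and has $\int_0^\infty p(t)e^{-t}dt<\infty$. We first solve the problem by an explicit recursion (Theorem~\ref{thm_rec}). The threshold structure there is that of \cite{source,journal,bac1,bac2}; what we add is a formula valid for all such penalties. Our main result (Theorem~\ref{thm_law}) reads, for continuous $p$ with $p(0)=0$,
\begin{align*}
B=\int_0^b\frac{x-1}{\theta(x)}\,\frac{dp(x)}{\lambda_B-\int_0^x(1-t)\,dp(t)}+O(1),\qquad\text{where}\quad\frac{\theta(x)}{1-e^{-\theta(x)}}=x.
\end{align*}
Here $b>1$ is a suitable fixed cutoff, and the error bound depends only on $p$ and $b$. The theorem also covers discontinuous penalties. For analytic $p$ with $p'>0$, we then show that the error has a complete asymptotic expansion (Theorem~\ref{thm_all}), and hence so does $\lambda_B$.

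Several ideas come from elsewhere. The verification argument for Theorem~\ref{thm_rec} is of a standard type \cite{davis}. For large $B$ the recursion passes through a bottleneck, as near a saddle-node bifurcation \cite{pomeau,kuehn}, and comparing such an iteration with a flow goes back to Takens; see \cite{homburg}. Our recursion has infinite memory and need not be smooth, so we prove the comparisons directly. Finally, the first correction $\pi^2/(2B^2)$ for the linear penalty is the one suggested by the Brownian pursuit problem solved in \cite{lifshits}. Our contribution is the law for general penalties and the terms beyond this first correction.

\section{System Model and Problem Formulation}

Energy units arrive according to a Poisson process of rate $1$, and a unit that finds the battery full is lost. Let $\mathcal{E}(t)\in\{0,\dots,B\}$ be the battery level and $a(t)$ the age, with $\mathcal{E}(0)=a(0)=0$. An update requires a nonempty battery, removes one unit, and resets the age to $0$. Between updates the age grows at rate $1$. An arrival is processed before any update at the same instant.

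A policy is {\it online} if its update times are stopping times of a filtration with respect to which the arrivals are Poisson with rate $1$. Randomization is allowed, and no moment condition is imposed.

The penalty $p$ is nondecreasing. Subtracting a constant and changing countably many values, we take it right-continuous with $p(0)=0$. We assume throughout that
\begin{align}\label{eq_ass}
0<Z\triangleq\int_0^\infty p(t)e^{-t}dt<\infty.
\end{align}
The quantity of interest is
\begin{align}\label{opt_main}
\bar r_B\triangleq\inf_{\text{online policies}}\ \limsup_{T\to\infty}\frac1T\,\mathbb{E}\left[\int_0^Tp(a(t))\,dt\right].
\end{align}
The problem of \cite{source} is the case $p(a)=a$.

It is convenient to work with penalty levels instead of ages. Let $\bar p\triangleq\sup p\in(0,\infty]$ and
\begin{align*}
X(v)\triangleq\inf\{x:p(x)>v\},\qquad 0\le v<\bar p.
\end{align*}
The function $X$ is nondecreasing and finite, and it is positive for $v>0$. Up to an endpoint, $\{v:X(v)\le a\}=[0,p(a))$. Define
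\begin{align*}
\Phi(v)\triangleq\int_0^ve^{-X(u)}du,\qquad g_\lambda(v)\triangleq\lambda+\int_0^v(X(u)-1)\,du,\qquad\lambda_\infty\triangleq\int_0^1p(t)\,dt.
\end{align*}
By Fubini's theorem, $\Phi(\bar p)=Z$, and the convex function $g=g_\lambda$ has minimum value $g(p(1))=\lambda-\lambda_\infty$.

We fix $b>1$ such that $p(b)>p(1)$; if $p$ is constant on $[1,\infty)$, any $b>1$ will do. Put $\hat v\triangleq p(b)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and $b$ and may change from line to line. We write $f\asymp h$ for $ch\le f\le Ch$.

\section{Optimal Solution Structure: An Explicit Recursion}

For $m\ge1$, let $G_m(x)$ be the probability that a Poisson variable of mean $x$ is at least $m$, with $G_m(x)=0$ for $x\le0$. For $x\ge0$ we have $G_m(x)\le x^m/m!$ and
\begin{align}\label{eq_sum}
\sum_{m\ge1}G_{m+1}(x)=x-1+e^{-x}.
\end{align}
Let $F_m(v)\triangleq\int_0^vG_{m+1}(X(u))\,du$. Given $\lambda>0$ and $\xi\in(0,\bar p)$, the {\it orbit from $\xi$} is defined by $v_j=\xi$ for $j\le0$ and
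\begin{align}\label{eq_rec}
\Phi(v_j)=w_j\triangleq\lambda+\sum_{m\ge1}F_m(v_{j-m}),\qquad j\ge1.
\end{align}
The recursion continues while $w_j<Z$. We say that the orbit has {\it length} $l$ if $w_1,\dots,w_{l-1}<Z=w_l$, and we then set $v_l=\bar p$. By (\ref{eq_sum}), and by subtracting consecutive equations,
\begin{align}\label{eq_inc}
w_1-\Phi(\xi)=g(\xi),\qquad w_{j+1}-w_j=\sum_{i\ge1}\int_{v_{j-i}}^{v_{j-i+1}}G_{i+1}(X(v))\,dv,\quad j\ge1.
\end{align}
Hence the orbit is strictly increasing for $j\ge0$ if $g(\xi)>0$. This is so for $\xi=\lambda$, because $g_\lambda(\lambda)=\int_0^\lambda X(v)\,dv$.

\begin{lemma}\label{lem_root}
For each $B\ge1$ there is exactly one $\lambda=\lambda_B\in(0,\bar p)$ for which the orbit from $\xi=\lambda$ has length $B$. Moreover, $\lambda_{B+1}<\lambda_B$.
\end{lemma}

\begin{Proof}
Where defined, $w_j$ is continuous and strictly increasing in both $\xi$ and $\lambda$. This gives uniqueness. With $\xi=\lambda$, the function $w_1=\int_0^\lambda(X+e^{-X})\,dv$ increases from $0$ to a limit above $Z$, so $\lambda_1$ exists.

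Suppose $\lambda_B$ exists. Then $w_{B+1}$ is defined on $(0,\lambda_B)$ and tends to $0$ as $\lambda\downarrow0$. As $\lambda\uparrow\lambda_B$, we have $w_B\to Z$, while $w_{B+1}-w_B\ge F_B(v_1)-F_B(v_0)$ stays away from $0$, since $v_1-v_0\ge g_\lambda(\lambda)$. So $w_{B+1}=Z$ at some point of $(0,\lambda_B)$.
\end{Proof}

We call the orbit of Lemma~\ref{lem_root} the {\it optimal orbit}, and write $q_k\triangleq v_{B-k}$. Thus $q_0=\bar p$, and $q_k=\lambda_B$ for $k\ge B$. The next theorem justifies the name. Its proof is in Appendix~\ref{app_rec}.

\begin{theorem}\label{thm_rec}
Under (\ref{eq_ass}), $\bar r_B=\lambda_B$ for every $B\ge1$. It is optimal to update as soon as $\mathcal{E}(t)=k\ge1$ and $a(t)\ge x_k\triangleq X(q_k)$.
\end{theorem}

This policy depends only on the state $(\mathcal{E}(t),a(t))$, so the times between its visits to a state $(k,0)$ are i.i.d. This recovers the renewal structure of \cite[Theorem~1]{source} without uniform boundedness.\footnote{We do not use the statement in \cite[Corollary~1]{source} that the inter-update times are independent, which does not hold literally. For $B=2$ and $p(a)=a$, an inter-update time below $x_1$ leaves one unit in the battery, so the next one cannot exceed $x_1$. Unconditionally, it exceeds $x_1$ with positive probability.}

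Finding the battery size for a given performance now amounts to counting the steps of an orbit. The following lemma shows that a step from $v$ has size comparable to $g(v)$. Let $H_i\triangleq\sum_{m\ge i}G_{m+1}$ and $x_-\triangleq X(\lambda_\infty)$. Note that $x_->0$: if $\lambda_\infty=0$, then $p$ vanishes on $[0,1)$ and $X\ge1$.

\begin{lemma}\label{lem_step}
We have $\lambda_B>\lambda_\infty$. For $\lambda=\lambda_B$, every orbit from $\xi\ge\lambda$ of finite length $l$ satisfies
\begin{align}\label{eq_star}
g(v_j)=\sum_{m\ge1}\int_{v_{j-m}}^{v_j}G_{m+1}(X(v))\,dv,\qquad1\le j<l.
\end{align}
It also has the following properties for $0\le j<l$.
\begin{itemize}
\item[(a)] $\frac{1}{1+b}\,g(\min\{v_j,\hat v\})\le\Phi(v_{j+1})-\Phi(v_j)\le g(v_j)$, and $g\ge c\,g(v_j)$ on $[v_j,v_{j+1})$.
\item[(b)] If $X\le b'$ on $[0,v_{j+1})$, then $v_{j+1}-v_j\asymp g(v_j)\asymp g(v)$ for $v\in[v_j,v_{j+1}]$, with constants that also depend on $b'$.
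\end{itemize}
\end{lemma}

\begin{Proof}
Consider any orbit with $g(\xi)>0$. Equation (\ref{eq_star}) is (\ref{eq_rec}) rewritten using (\ref{eq_sum}). Its right side equals $\sum_{i\ge1}\int_{v_{j-i}}^{v_{j-i+1}}H_i(X)\,dv$. Since $G_m$ is the distribution function of a sum of $m$ independent exponential variables, $G_{m+m'}\le G_mG_{m'}$. Hence
\begin{align}\label{eq_H}
G_{i+1}(x)\le H_i(x)\le(1+x)G_{i+1}(x).
\end{align}
Comparison with (\ref{eq_inc}) gives the upper bound in (a). For the lower bound, use $H_i(X)\le(1+b)G_{i+1}(X)$ when $v<\hat v$, and $H_i(X)\le2G_{i+1}(X)+X-1$ when $v\ge\hat v$. This gives, for $j\ge1$,
\begin{align*}
g(v_j)\le(1+b)\left(\Phi(v_{j+1})-\Phi(v_j)\right)+g(v_j)-g(\min\{v_j,\hat v\}).
\end{align*}
For $j=0$, both bounds follow from the first part of (\ref{eq_inc}), as $g$ increases beyond $\hat v$.

Since $1-x<e^{-x}$ for $x>0$, we have $g(v)>g(v_j)-(\Phi(v)-\Phi(v_j))\ge0$ for finite $v\in(v_j,v_{j+1}]$. Also $g>0$ on $[0,\lambda]$. Applying this to the optimal orbit gives $\lambda_B-\lambda_\infty=g(p(1))>0$. In particular, $g(\xi)>0$ for every $\xi$, and $X\ge x_-$ along the orbits in the lemma. For $x\ge x_-$ we have $1-x\le(1-c)e^{-x}$, and the same computation completes (a).

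In case (b), (\ref{eq_inc}) and (\ref{eq_H}) give $\Phi(v_{j+1})-\Phi(v_j)\asymp g(v_j)$. The claims follow since $e^{-b'}\le\Phi'\le1$ and $g'\le b'$ on the step.
\end{Proof}

\section{The Battery Size Law}

\subsection{General Penalties}

The map $\theta\mapsto\theta/(1-e^{-\theta})$ is an increasing analytic diffeomorphism from $\mathbb{R}$ onto $(0,\infty)$. Let $\theta(x)$ be its inverse, an exponent familiar from the M/D/1 queue. Put
\begin{align*}
\psi(x)\triangleq\frac{x-1}{\theta(x)}=\frac1{1-e^{-\theta(x)}}-\frac1{\theta(x)},\qquad\psi(1)=\frac12.
\end{align*}
This function is analytic on $(0,\infty)$ and takes values in $(0,1)$. It enters through the identity
\begin{align}\label{eq_frozen}
\int_0^\infty H_{\lceil u\rceil}(x)e^{-\theta(x)u}du=\psi(x).
\end{align}
To verify it for $x\ne1$, put $z=e^{-\theta}$. The left side is $\theta^{-1}\sum_{m\ge0}G_{m+1}(x)(1-z^m)$. Here $\sum_{m\ge0}G_{m+1}(x)=x$, and $\sum_{m\ge0}G_{m+1}(x)z^m=(1-e^{-x(1-z)})/(1-z)=1$ because $x(1-z)=\theta$. The case $x=1$ follows by continuity.

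For $\lambda>\lambda_\infty$, define
\begin{align}\label{eq_I}
I(\lambda)\triangleq\int_0^{\hat v}\frac{\psi(X(v))}{g_\lambda(v)}\,dv.
\end{align}
We can now state the main result, which is proved in Appendix~\ref{app_law}.

\begin{theorem}\label{thm_law}
Under (\ref{eq_ass}), there is a constant $C$, depending only on $p$ and $b$, such that for all $B\ge1$ and $1\le k\le B$,
\begin{align}\label{eq_law}
|B-I(\lambda_B)|\le C,\qquad\left|k-\int_{\min\{q_k,\hat v\}}^{\hat v}\frac{\psi(X(v))}{g_{\lambda_B}(v)}\,dv\right|\le C.
\end{align}
\end{theorem}

Since $I$ and $\lambda_B$ are decreasing, the smallest battery that achieves a target $\lambda>\lambda_\infty$ has size within $C+1$ of $I(\lambda)$. The second bound in (\ref{eq_law}) locates each optimal threshold up to a bounded shift in the battery level.

Let $\eta_B\triangleq\lambda_B-\lambda_\infty$. As $I(\lambda_B)\le\hat v/\eta_B$, we have $\eta_B=O(1/B)$ for every penalty satisfying (\ref{eq_ass}). The exact rate depends on $p$ near age $1$.

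\begin{corollary}\label{cor_rate}
Under (\ref{eq_ass}), the following hold as $B\to\infty$.
\begin{itemize}
\item[(i)] If $p(1+\delta)-p(1)\sim\gamma\,\mathrm{sgn}(\delta)|\delta|^\alpha$ as $\delta\to0$, with $\alpha,\gamma>0$, then
\begin{align*}
\eta_B\sim\frac{\gamma\alpha}{\alpha+1}\left(\frac{\pi}{B\sin\frac{\pi}{\alpha+1}}\right)^{\alpha+1}.
\end{align*}
\item[(ii)] If $p$ has a jump of size $\gamma>0$ at $1$, then $\eta_B\sim\gamma/(2B)$.
\item[(iii)] If $p$ is constant near $1$, and $(a_-,a_+)\subset(0,\infty)$ is the largest open interval around $1$ on which it is constant, then
\begin{align*}
\frac1B\log\frac1{\eta_B}\to\left(\frac1{|\theta(a_-)|}+\frac1{\theta(a_+)}\right)^{-1},
\end{align*}
where the first term is omitted if $a_-=0$ and the second if $a_+=\infty$.
\end{itemize}
\end{corollary}

\begin{Proof}
Put $\eta=\lambda-\lambda_\infty$. We evaluate $I$ as $\eta\downarrow0$ and use $I(\lambda_B)\sim B$.

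In case (i), $g(p(1)+u)=\eta+(1+o(1))K|u|^\nu$ as $u\to0$, with $\nu=1+1/\alpha$ and $K=\gamma^{-1/\alpha}/\nu$. Also $\psi(X)\to\frac12$, and $g$ is bounded below away from $p(1)$. Therefore
\begin{align*}
I\sim\int_0^\infty\frac{du}{\eta+Ku^\nu}=\frac{\pi\,\eta^{1/\nu-1}K^{-1/\nu}}{\nu\sin(\pi/\nu)},
\end{align*}
and we solve for $\eta$.

In case (ii), $X=1$ and $g=\eta$ on an interval of length $\gamma$. Outside its closure, $g-\eta$ is positive and independent of $\eta$. Dominated convergence gives $\eta I\to\gamma/2$.

In case (iii), the integrand in (\ref{eq_I}) is $(\log g)'/\theta(X)$, and $X(v)\to a_\pm$ as $v\to p(1)^\pm$. So each side of $p(1)$ contributes $(1+o(1))\log(1/\eta)/|\theta(a_\pm)|$. The left side is empty exactly when $a_-=0$, and the right side exactly when $a_+=\infty$.
\end{Proof}

For example, let $p$ be the indicator of $[d,\infty)$ with $d>1$. Then $I(\lambda)=\theta(d)^{-1}\log(1+(d-1)/\lambda)$. Hence the least possible fraction of time during which the age exceeds the deadline $d$ satisfies $\lambda_B\asymp e^{-\theta(d)B}$.

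\subsection{Analytic Penalties: Expansion to All Orders}

For analytic penalties, the bounded error in (\ref{eq_law}) converges and can be expanded. The proof is in Appendix~\ref{app_all}.

\begin{theorem}\label{thm_all}
Assume (\ref{eq_ass}), and let $p$ be real analytic with $p'>0$ on $(0,\infty)$. There are constants $\kappa_0,\kappa_1,\dots$, depending only on $p$ and $b$, such that for every fixed $N\ge0$,
\begin{align}\label{eq_all}
I(\lambda_B)-B=\sum_{i=0}^N\kappa_i\eta_B^i+O\left(\eta_B^{N+1}\right)\qquad\text{as }B\to\infty.
\end{align}
\end{theorem}

\begin{corollary}\label{cor_series}
Under the assumptions of Theorem~\ref{thm_all}, $\lambda_B$ has an asymptotic expansion to all orders in integer powers of $1/B$.
\end{corollary}

\begin{Proof}
Put $\epsilon=\sqrt{2(\lambda-\lambda_\infty)}$. Since $g''=X'>0$, there is an increasing analytic coordinate $\delta$ near $v=p(1)$, independent of $\lambda$, in which $g=(\delta^2+\epsilon^2)/2$. Let $\phi(\delta)=\psi(X(v))\,dv/d\delta$, and write its even part as $f(\delta^2)$. For small fixed $\delta_0$, and up to functions analytic in $\epsilon^2$ near $0$,
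\begin{align}\label{eq_res}
I(\lambda)\equiv2\int_{-\delta_0}^{\delta_0}\frac{f(\delta^2)\,d\delta}{\delta^2+\epsilon^2}\equiv2f(-\epsilon^2)\left(\frac\pi\epsilon-\frac2\epsilon\arctan\frac\epsilon{\delta_0}\right)\equiv\frac{2\pi}\epsilon\,\mathrm{Re}\,\phi(\mathrm{i}\epsilon).
\end{align}
The middle step uses that $(f(\delta^2)-f(-\epsilon^2))/(\delta^2+\epsilon^2)$ is analytic in $(\delta^2,\epsilon^2)$. Since $\phi(0)>0$, (\ref{eq_all}) and (\ref{eq_res}) express $1/B$ as an asymptotic power series in $\epsilon_B=\sqrt{2\eta_B}$ that starts with a nonzero linear term. Inverting this series proves the claim.
\end{Proof}

\section{The Case $p(a)=a$}

Here $X(v)=v$, $Z=1$ and $\lambda_\infty=\frac12$. The first step of (\ref{eq_rec}) is $e^{-v_1}=e^{-\lambda}-\frac12\lambda^2$, and the condition $w_2=1$ is the equation obtained for $B=2$ in \cite{source}. For large $B$ we have the following.

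\begin{corollary}\label{cor_lin}
Let $p(a)=a$ and $\epsilon_B=\sqrt{2\lambda_B-1}$. Define, for small $\epsilon>0$,
\begin{align*}
\Psi(\epsilon)\triangleq\frac{2\pi}\epsilon\,\mathrm{Re}\,\psi(1+\mathrm{i}\epsilon)=\frac\pi\epsilon+\frac{\pi\epsilon}9-\frac{13\pi\epsilon^3}{405}+\cdots.
\end{align*}
Then $\Psi(\epsilon_B)-B$ has an asymptotic expansion to all orders in powers of $\epsilon_B^2$. If $\kappa$ denotes its limit, then
\begin{align}\label{eq_lin}
\lambda_B=\frac12+\frac{\pi^2}{2(B+\kappa)^2}+\frac{\pi^4}{9(B+\kappa)^4}+O\left(B^{-5}\right).
\end{align}
\end{corollary}

\begin{Proof}
In (\ref{eq_res}) we have $\delta=v-1$ and $\phi(\delta)=\psi(1+\delta)$, so the expansion follows from Theorem~\ref{thm_all}. Inverting $\delta=\frac\theta2+\frac{\theta^2}{12}-\frac{\theta^4}{720}+O(\theta^6)$ gives
\begin{align*}
\psi(1+\delta)=\frac12+\frac\delta6-\frac{\delta^2}{18}+\frac{7\delta^3}{270}-\frac{13\delta^4}{810}+\cdots,
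\end{align*}
which yields the series for $\Psi$. Hence $B+\kappa=\frac\pi{\epsilon_B}\left(1+\frac19\epsilon_B^2+O(\epsilon_B^3)\right)$. Solving for $\epsilon_B^2/2$ gives (\ref{eq_lin}).
\end{Proof}

Thus every odd-order coefficient in the expansion of $B$ in powers of $\epsilon_B$ is explicit.

We close with a numerical illustration, which plays no role in the proofs. For $B=2,4,8$, the recursion gives $\lambda_B\approx0.7198$, $0.6023$, $0.5401$, and $\Psi(\epsilon_B)-B\approx2.95$, $3.09$, $3.19$. Extrapolation in $\epsilon_B^2$ suggests $\kappa\approx3.26$. With this value, the three terms of (\ref{eq_lin}) give $0.5396$ at $B=8$, whereas $\frac12+\frac{\pi^2}{2B^2}$ gives $0.5771$.

\section{Conclusion and Future Directions}

For Poisson recharges in single units and an error-free link without delay, we have related the optimal average age penalty to the battery size by an explicit integral. The error in this relation is bounded for every nondecreasing penalty satisfying (\ref{eq_ass}). It has an asymptotic expansion to all orders when the penalty is analytic with positive derivative.

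We have no closed form for $\kappa$, and we do not know whether the series in (\ref{eq_all}) converges. It would also be useful to find the best constant in (\ref{eq_law}) for particular penalties.

\appendix

\subsection{Proof of Theorem~\ref{thm_rec}}\label{app_rec}

Let $\lambda=\lambda_B$. We write down a relative value function explicitly. For $a\ge0$, put
\begin{align*}
U_k(a)&\triangleq\sum_{m\ge0}\int_0^{q_{k+m}}G_{m+1}(X(v)-a)\,dv,&&k\ge1,\\
W_k(a)&\triangleq\int_0^{q_k}e^{-(X(v)-a)^+}dv-\lambda-\sum_{m\ge1}\int_0^{q_{k+m}}G_{m+1}(X(v)-a)\,dv,&&k\ge0.
\end{align*}
Let $h_k\triangleq\sum_{i>k}(q_i-\lambda)$ and $V_k\triangleq h_k+W_k$. These functions are finite and locally Lipschitz by (\ref{eq_ass}), and $V_{B+1}=V_B$.

The recursion (\ref{eq_rec}) says that $W_k(0)=0$ for $0\le k<B$. Since $G_1(y)=1-e^{-y^+}$, we have $V_k=h_{k-1}-U_k$ for $k\ge1$. Hence
\begin{align}\label{eq_jump}
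V_{k-1}(0)-V_k(a)=U_k(a)\ge0,\qquad1\le k\le B,
\end{align}
and $U_k(a)=0$ for $a\ge x_k$. Next, $G_{m+1}'=G_m-G_{m+1}$, and the set $\{v<q_k:X(v)\le a\}$ has measure $\min\{p(a),q_k\}$. So, for almost every $a$,
\begin{align*}
W_k'=W_k+\lambda-\min\{p,q_k\}+U_{k+1}.
\end{align*}
Since $V_{k+1}-V_k=-U_{k+1}-W_k$, it follows that
\begin{align}\label{eq_hjb}
p+V_k'+V_{k+1}-V_k=\lambda+(p-q_k)^+,\qquad0\le k\le B.
\end{align}

Take any online policy. On $[0,T]$ the age is at most $T$, and there are no more updates than arrivals. We split the change in $V_{\mathcal{E}(t)}(a(t))$ into drift, arrival jumps and update jumps, and replace the arrival jumps by their compensator. By (\ref{eq_jump}) and (\ref{eq_hjb}),
\begin{align}\label{eq_dynkin}
\mathbb{E}\int_0^Tp(a(t))\,dt=\lambda T+V_0(0)-\mathbb{E}V_{\mathcal{E}(T)}(a(T))+\mathbb{E}\int_0^T\left(p(a(t))-q_{\mathcal{E}(t)}\right)^+dt+\mathbb{E}\sum U_k(a),
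\end{align}
where the sum runs over the states $(k,a)$ from which updates are sent up to time $T$. The last two terms are nonnegative, and both vanish for the policy in the theorem.

It remains to show that $\mathbb{E}|V_{\mathcal{E}(T)}(a(T))|=o(T)$. The functions $V_1,\dots,V_B$ are bounded. The function $V_0$ differs by a bounded amount from the nondecreasing function $\Pi(a)=\int_0^{\bar p}e^{-(X(v)-a)^+}dv$, and $e^{-a}\Pi(a)\to0$ by dominated convergence. If $\mathcal{E}(T)=0$, then no energy has arrived after the last update. So $a(T)$ is at most the time since the last arrival, or $T$ if there was none. The contribution of $\Pi$ is therefore at most $\int_0^Te^{-a}\Pi(a)\,da+e^{-T}\Pi(T)=o(T)$. Dividing (\ref{eq_dynkin}) by $T$ proves the theorem.

\subsection{Proof of Theorem~\ref{thm_law}}\label{app_law}

Let $\lambda=\lambda_B$ and consider the optimal orbit. We use the integral as a clock, and show that it stays within a bounded distance of the step count.

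{\it 1) The two ends.} Suppose $v_j\ge\hat v$ for some $0\le j<B$. Then $\hat v<\bar p$, so $\hat v>p(1)$ by the choice of $b$, and $g(\hat v)\ge\int_{p(1)}^{\hat v}(X-1)\,dv>0$. By Lemma~\ref{lem_step}(a), each such step raises $\Phi$ by at least $c$. Since $\Phi\le Z$, there are at most $C$ such indices.

Discarding finitely many $B$, we may thus assume $\lambda<\hat v$. Let $J$ be the last index with $v_J<\hat v$. Then $0<B-J\le C$.

Also, $\int_0^\lambda\psi(X)/g\,dv\le C$. Indeed, if $\lambda_\infty=0$, then $g\ge\lambda$. Otherwise, on $[0,\lambda]$,
\begin{align*}
g(v)=\lambda-v+\int_0^vX\,du\ge\min\left\{\frac{\lambda_\infty}2,\int_0^{\lambda_\infty/2}X\,du\right\}>0.
\end{align*}

{\it 2) The clock.} For $\lambda\le v\le\hat v$, let $s(v)=\int_\lambda^v\psi(X)/g\,du$, and put $s_j=s(v_j)$ for $0\le j\le J$. On $[\lambda,\hat v)$ we have $x_-\le X\le b$. Lemma~\ref{lem_step} gives
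\begin{align}\label{eq_spacing}
s_j-s_{j-1}\asymp1\quad(1\le j\le J),\qquad s(\hat v)-s_J\le C,
\end{align}
where the last bound uses $\hat v-v_J\le e^bg(v_J)$. Both claims of the theorem will follow once we show that $D_j\triangleq s_j-j$ is bounded.

Let $y$ be the inverse of the bi-Lipschitz function $s$, extended by $y(r)=\lambda$ for $r<0$, and let $Y=X\circ y$. Almost everywhere on $(0,s(\hat v))$,
\begin{align}\label{eq_ode}
y'=\frac{g(y)}{\psi(Y)},\qquad(\log g(y))'=\theta(Y).
\end{align}
We test (\ref{eq_star}) on this curve. For $0\le r<s(\hat v)$, put
\begin{align*}
R(r)\triangleq\frac1{g(y(r))}\sum_{m\ge1}\int_{y(r-m)}^{y(r)}G_{m+1}(X)\,dv=\int_0^r\frac{H_{\lceil u\rceil}(Y(r-u))}{\psi(Y(r-u))}\exp\left(-\int_{r-u}^r\theta(Y(t))\,dt\right)du.
\end{align*}
If $Y$ is replaced by the constant $Y(r)$ and the integral is extended to $\infty$, the result is $1$, by (\ref{eq_frozen}). On $[x_-,b]$, the functions $\theta$ and $1/\psi$ are Lipschitz, while $H_i$ and $H_i'=G_i$ are at most $Cb^i/i!$. Since $Y$ is nondecreasing, we obtain
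\begin{align*}
|R(r)-1|\le Ce^{-r}+C\int_0^re^{-u}\left(Y(r)-Y(r-u)\right)du.
\end{align*}
By (\ref{eq_spacing}), the intervals $[s_j-u,s_j]$ cover any point at most $C(1+u)$ times. So the increments of $Y$ over them sum to at most $Cb(1+u)$, and
\begin{align}\label{eq_summable}
\sum_{j=1}^J|R(s_j)-1|\le C.
\end{align}

{\it 3) A maximum principle.} Set $s_j=j$ and $D_j=0$ for $j<0$, so that $y(s_j)=v_j$ for all $j\le J$. By (\ref{eq_star}), for $1\le j\le J$,
\begin{align}\label{eq_max}
1-R(s_j)=\frac1{g(v_j)}\sum_{m\ge1}\int_{y(s_{j-m})}^{y(s_j-m)}G_{m+1}(X)\,dv.
\end{align}
Note that $(s_j-m)-s_{j-m}=D_j-D_{j-m}$.

Suppose that $s_j\ge1$ and $|D_j|>\max_{i<j}|D_i|$. Then all differences $D_j-D_{j-m}$ have the same sign, so there is no cancellation in (\ref{eq_max}). The points $s_{j-1}$ and $s_j-1$ are nonnegative and within $C$ of $s_j$. Between them, $y'\ge c\,g(v_j)$ by (\ref{eq_ode}), and $G_2(Y)\ge G_2(x_-)$. Keeping only the term $m=1$ gives
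\begin{align*}
|D_j-D_{j-1}|\le C|R(s_j)-1|.
\end{align*}
Thus the running maximum of $|D_i|$ grows by at most $C|R(s_j)-1|$ at each step with $s_j\ge1$. By (\ref{eq_spacing}), the steps with $s_j<1$ add at most $C$ in total. Now (\ref{eq_summable}) gives $\max_j|D_j|\le C$, as required.

\subsection{Proof of Theorem~\ref{thm_all}}\label{app_all}

We construct a more accurate clock near the bottleneck $v_*\triangleq p(1)$, and show that the parts of the orbit on either side depend smoothly on $\lambda$. The function $X$ is now analytic on $(0,\bar p)$, and $g\asymp\eta_B+(v-v_*)^2$ on compact subsets. Also $0<\lambda_\infty<v_*<\hat v<\bar p$. By Corollary~\ref{cor_rate}(i),
\begin{align}\label{eq_lead}
\eta_B\sim\frac{p'(1)\pi^2}{2B^2}.
\end{align}
Let $n$ be large, and let $\lambda=\lambda_B$ with $\eta_B\le n^{-4}$, so that $B>4n$. Implied constants may depend on the orders $M$, $N$ and $r$ below, but never on $n$ or $B$.

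{\it 1) A short orbit.} For this $\lambda$, exactly one $\xi\in(0,\bar p)$ has an orbit of length $3n$, and $\xi>\lambda$. This follows by the argument of Lemma~\ref{lem_root}, with $\xi$ increasing from $\lambda$ and $\lambda$ fixed. Indeed, at $\xi=\lambda$ we have $w_j<Z$ for all $j\le3n$, while $w_1\ge\Phi(\xi)+\eta_B>Z$ for $\xi$ near $\bar p$. We call this orbit $(\tilde v_j)$ the {\it short orbit}, and put $\tilde q_k=\tilde v_{3n-k}$.

The points $q_1$ and $\tilde q_1$ lie in a fixed compact subset of $(v_*,\bar p)$. To see this, apply Lemma~\ref{lem_step}(a) to the last step. If $q_1\ge\hat v$, then $Z-\Phi(q_1)\ge c$. If $q_1\le v_*+\delta$, then
\begin{align*}
g(v_*+\delta)\ge c\,g(q_1)\ge c\left(Z-\Phi(v_*+\delta)\right),
\end{align*}
which is false for small fixed $\delta$ and large $n$. The same applies to $\tilde q_1$.

So both orbits, apart from their last points, lie in a fixed compact interval $\mathcal{K}\subset(0,\bar p)$. By Lemma~\ref{lem_step}(b), each step in $\mathcal{K}$ contributes an amount $\asymp1$ to $\int dv/g$. We have $g\asymp(v-v_*)^2$ for $|v-v_*|\ge n^{-2}$, and it takes at least $cn^2$ steps from $v_0$, or backwards from $q_1$ or $\tilde q_1$, to leave this region. Integration gives
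\begin{align}\label{eq_loc}
v_*-v_j\asymp\frac1{j+1}\quad(0\le j\le2n),\qquad q_k-v_*\asymp\tilde q_k-v_*\asymp\frac1k\quad(1\le k\le3n).
\end{align}
In particular, $v_n,\dots,v_{B-n}$ and $\tilde v_0,\dots,\tilde v_{2n}$ are within $C/n$ of $v_*$.

{\it 2) A clock of order $M$.} Let $\chi:\mathbb{R}\to[\frac12,2]$ be smooth, with bounded derivatives, and equal to $X$ near $v_*$. For a smooth compactly supported function $\beta$ on $\mathbb{R}^2$, consider the flow
\begin{align*}
\dot y=\zeta\beta(y,\zeta),\qquad\dot\zeta=(\chi(y)-1)\zeta\beta(y,\zeta),\qquad(y(0),\zeta(0))=(v,z).
\end{align*}
Then $\zeta(t)=ze^{\ell(t)}$, where $\ell(t)$ is the integral of $(\chi(y)-1)\beta(y,\zeta)$ from $0$ to $t$. Define
\begin{align*}
R_\beta(v,z)\triangleq\int_0^\infty\left[H_{\lceil u\rceil}(\chi(y))\,\beta(y,\zeta)\,e^{\ell}\right]_{t=-u}du,\qquad\text{so that}\qquad zR_\beta(v,z)=\sum_{m\ge1}\int_{y(-m)}^vG_{m+1}(\chi(u))\,du.
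\end{align*}
Each derivative of the flow with respect to $(v,z)$ grows at most exponentially in $|t|$. Each derivative of $H_i$ decays faster than exponentially in $i$ on $[\frac12,2]$. So $R_\beta$ is smooth and can be differentiated under the integral.

We claim that for every $M\ge1$ there is a $\beta$ such that, near $(v_*,0)$,
\begin{align}\label{eq_beta}
\beta(v,0)=\frac1{\psi(X(v))},\qquad R_\beta(v,z)=1+O(|z|^M).
\end{align}
At $z=0$ the flow is stationary, so the first condition and (\ref{eq_frozen}) give $R_\beta(v,0)=1$. This settles $M=1$.

Suppose $R_\beta=1+f(v)z^i+O(|z|^{i+1})$ with $i\ge1$. Add to $\beta$ a function that equals $\sigma(v)z^i$ near $(v_*,0)$. Write $x=X(v)$ and $\theta=\theta(x)$. At a fixed time $-u$, up to errors $O(|z|^{i+1})$, the values $y$ and $\zeta$ do not change, $\beta(y,\zeta)$ changes by $\sigma z^ie^{-i\theta u}$, and $\ell$ changes by $-(x-1)\sigma z^i\int_0^ue^{-i\theta t}dt$. So the Taylor coefficients of $R_\beta$ in $z$ of order below $i$ are unchanged, and that of order $i$ changes by $\sigma(v)\mu(v)$, where
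\begin{align*}
\mu(v)=\int_0^\infty H_{\lceil u\rceil}(x)e^{-\theta u}\left(e^{-i\theta u}-\theta\int_0^ue^{-i\theta t}dt\right)du.
\end{align*}
This function is smooth, and $\mu(v_*)=\frac12$. Taking $\sigma=-f/\mu$ near $v_*$ proves the claim by induction.

Fix $M$ and such a $\beta$. Near $v_*$, define the clock
\begin{align}\label{eq_A}
A(v)\triangleq\int_{v_*}^v\frac{du}{g(u)\beta(u,g(u))}=\int_{v_*}^v\frac{\psi(X(u))}{g(u)}\,du+\Omega(v,\lambda).
\end{align}
The remainder $\Omega$ is smooth near $(v_*,\lambda_\infty)$, because $1/\beta(v,z)-\psi(X(v))$ is $z$ times a smooth function. The flow from $(v,g(v))$ satisfies $\zeta=g(y)$ and $A(y(t))=A(v)+t$ while $y$ stays near $v_*$.

{\it 3) Both orbits follow the clock.} In this step, $(v_j)$ denotes either orbit. Let $L=\lceil n^{1/4}\rceil$ and $\tau_j=A(v_j)-A(v_{j-1})-1$. Suppose that $j\ge L$ and that $v_{j-L},\dots,v_j$ are within $C/n$ of $v_*$. By Lemma~\ref{lem_step}(b), $|\tau_i|\le C$ for $j-L<i\le j$. Let $y$ be the flow from $(v_j,g(v_j))$. Since $g(v_j)=O(n^{-2})$, (\ref{eq_star}) and (\ref{eq_beta}) give
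\begin{align}\label{eq_diff}
\sum_{m\ge1}\frac1{g(v_j)}\left(\int_{v_{j-m}}^{v_j}G_{m+1}(X)\,dv-\int_{y(-m)}^{v_j}G_{m+1}(\chi)\,dv\right)=O(n^{-2M}).
\end{align}
Both $v_j-v_{j-m}$ and $|v_j-y(-m)|$ are at most $C^mg(v_j)$, by Lemma~\ref{lem_step}(b) and the flow equations. So the terms with $m>L$ sum to $O(\sum_{m>L}C^m/m!)=O(n^{-2M})$.

For $m\le L$, we have $v_{j-m}=y(-m-\tau_j-\dots-\tau_{j-m+1})$. During the times $[-CL,0]$, the flow has speed $O(n^{-2})$ and stays within $O(1/n)$ of $v_*$. Hence, at these times,
\begin{align*}
\dot y=2g(v_j)\left(1+O(L/n)\right),\qquad G_{m+1}(X(y))=G_{m+1}(1)\left(1+O(L/n)\right),
\end{align*}
where the second estimate uses $0\le xG_m'(x)\le mG_m(x)$. So the $m$th term of (\ref{eq_diff}) equals
\begin{align*}
2G_{m+1}(1)\left(1+O(L/n)\right)(\tau_j+\dots+\tau_{j-m+1}).
\end{align*}
Now $\sum_{m\ge1}G_{m+1}(1)=1/e$ and $\sum_{m\ge1}(m-1)G_{m+1}(1)=\frac12-\frac1e$. The ratio of the second sum to the first is $\frac e2-1<\frac12$. Solving for $\tau_j$ gives, for large $n$,
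\begin{align*}
|\tau_j|\le\frac12\max_{1\le i<L}|\tau_{j-i}|+O(n^{-2M}).
\end{align*}
We iterate this bound $L$ times, which uses at most $L^2+L<n$ earlier points. It follows that $\tau_j=O(n^{-2M})$ for $2n<j\le B-n$ on the optimal orbit, and for $n<j\le2n$ on the short orbit. With $(v_j)$ again the optimal orbit, summation gives
\begin{align}
A(q_n)-A(v_{2n})&=B-3n+O(Bn^{-2M}),\label{eq_count}\\
A(q_k)-A(\tilde q_k)&=A(q_n)-A(\tilde q_n)+O(n^{1-2M}),\qquad n\le k\le2n.\label{eq_parallel}
\end{align}

{\it 4) The two orbits are in phase.} We claim that, for large $n$,
\begin{align}\label{eq_phase}
|A(q_n)-A(\tilde q_n)|\le n^{2-2M}.
\end{align}
Suppose $A(q_n)-A(\tilde q_n)>n^{2-2M}$; the other sign is symmetric. Let $d_k=\min_{k\le i\le2n}(q_i-\tilde q_i)$. By (\ref{eq_loc}), $0<A'\le Cn^2$ between $\tilde q_i$ and $q_i$ for $n\le i\le2n$. So (\ref{eq_parallel}) gives $d_n\ge cn^{-2M}$.

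Let $0\le k<n$ and $d_{k+1}>0$. Above $v_*$ we have $F_m'\ge G_{m+1}(1)$. We use this for $m\le n$ in (\ref{eq_rec}), and bound the other terms by $C^m/m!$, to get
\begin{align}\label{eq_order}
\Phi(q_k)-\Phi(\tilde q_k)=\sum_{m\ge1}\left(F_m(q_{k+m})-F_m(\tilde q_{k+m})\right)\ge e^{-1}d_{k+1}-e^{-n}.
\end{align}
Above $v_*$ we also have $\Phi'\le e^{-1}$. So if $k\ge1$ and the right side is positive, then $d_k\ge d_{k+1}-e^{1-n}$. By induction, $d_1\ge cn^{-2M}-ne^{1-n}$. The right side of (\ref{eq_order}) is therefore positive at $k=0$, where the left side is $Z-Z=0$. This contradiction proves (\ref{eq_phase}).

{\it 5) Dependence on $\lambda$.} Fix one value $\lambda^\circ=\lambda_{B^\circ}$ with $\eta_{B^\circ}\le n^{-4}$, and let $\xi^\circ$ be the start of its short orbit. The functions $\Phi$ and $F_m$ extend holomorphically to a fixed complex neighborhood of $\mathcal{K}$. There $\Phi'$ is bounded away from $0$, and $F_m$, $F_m'$, $F_m''$ are $O(C^m/m!)$. Along either real orbit, monotonicity and (\ref{eq_sum}) give
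\begin{align*}
\frac{\sum_{m\ge1}F_m'(v_{j-m})}{\Phi'(v_j)}\le1+(X(v_j)-1)e^{X(v_j)}\le1+C(v_j-v_*)^+.
\end{align*}

Perturb $\xi$ and $\lambda$ by complex numbers of modulus at most $\rho$, and solve (\ref{eq_rec}) with the local inverses of $\Phi$. Let $\Delta_j$ be the largest displacement of a point of index at most $j$. While $\Delta_{j-1}\le1/n$ and $\rho\le1/n$,
\begin{align*}
\Delta_j\le\left(1+C(v_j-v_*)^++\frac Cn\right)\Delta_{j-1}+C\rho.
\end{align*}
By (\ref{eq_loc}), the product of these factors is at most $n^C$, both over $j\le2n$ on the optimal orbit and over $j<3n$ on the short orbit. Hence there is a constant $C_1$, independent of $M$, with the following property. For $\rho=n^{-C_1}$, these points and the value $\tilde w_{3n}$ of the short orbit are holomorphic in the perturbation and move by at most $n^{-2}$.

The short orbit lies above $v_*$. Differentiating (\ref{eq_rec}) at $(\xi^\circ,\lambda^\circ)$ and using induction, we get $\partial_\xi\tilde w_j\ge e^{-1}$ for $1\le j\le3n$ and $\partial_\xi\tilde v_j\ge1$ for $j<3n$. For $|\xi-\xi^\circ|=\rho^2/20$ and $|\lambda-\lambda^\circ|\le\rho^4$, Cauchy's estimates show that $\tilde w_{3n}-Z$ differs from its linear term in $\xi-\xi^\circ$ by at most $\rho^2/200+2\rho^3<\rho^2/(20e)$.

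By Rouch\'e's theorem, the equation $\tilde w_{3n}=Z$ has exactly one root $\xi(\lambda)$ inside this circle. It is holomorphic in $\lambda$, and it is real for real $\lambda$. For any $\lambda_B$ in this disc with $\eta_B\le n^{-4}$, it generates a real orbit of length $3n$. By uniqueness, this is the short orbit for $\lambda_B$.

We thus have holomorphic functions $u_\pm$ on $|\lambda-\lambda^\circ|<\rho^4$, real on the real axis, with $|u_\pm-v_*|\asymp1/n$. For all such $B$, they satisfy $u_-(\lambda_B)=v_{2n}$ and $u_+(\lambda_B)=\tilde q_n$. For real $\lambda\ge\lambda_\infty$ with $|\lambda-\lambda^\circ|\le\rho^4/2$, put
\begin{align*}
Q_n(\lambda)\triangleq\left(\int_0^{u_-(\lambda)}+\int_{u_+(\lambda)}^{\hat v}\right)\frac{\psi(X(v))}{g_\lambda(v)}\,dv-\Omega(u_+(\lambda),\lambda)+\Omega(u_-(\lambda),\lambda)-3n.
\end{align*}
By (\ref{eq_A}), (\ref{eq_count}) and (\ref{eq_phase}),
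\begin{align}\label{eq_Q}
I(\lambda_B)-B=Q_n(\lambda_B)+O(Bn^{2-2M}).
\end{align}
On the ranges of integration, $g\ge cn^{-2}$. So the partial derivatives of order $r$ of the two integrals, with respect to $\lambda$ and the moving endpoints, are $O(n^{2r+2})$. Cauchy's estimates give $u_\pm^{(r)}=O(n^{4C_1r})$. By the chain rule,
\begin{align}\label{eq_deriv}
Q_n^{(r)}=O(n^{C_2r})\quad(r\ge1),\qquad C_2\triangleq4C_1+4.
\end{align}
The exponent $C_2$ depends on neither $M$ nor $r$.

{\it 6) Matching the scales.} Fix $N$. For small $\omega>0$, take $n=\lfloor\omega^{-1/(2C_2)}\rfloor$ and choose $B^\circ$ with $\eta_{B^\circ}\le\omega$. Then $\omega\le\min\{n^{-4},\rho^4/2\}$, so the previous steps apply to all $B$ with $\eta_B\le\omega$.

If $\omega/4\le\eta_B\le\omega$, then $B=O(\omega^{-1/2})$. We choose $M$, depending only on $N$ and $C_2$, so that the error in (\ref{eq_Q}) is $O(\omega^{N+1/2})$ for these $B$. Let $P_\omega(\eta)$ be the Taylor polynomial of degree $2N$ of $Q_n(\lambda_\infty+\eta)$ at $\eta=0$. Since $\omega n^{C_2}\le\omega^{1/2}$, (\ref{eq_deriv}) gives
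\begin{align}\label{eq_window}
I(\lambda_B)-B=P_\omega(\eta_B)+O(\omega^{N+1/2}),\qquad\omega/4\le\eta_B\le\omega.
\end{align}

Hence $P_\omega-P_{\omega/2}$ is $O(\omega^{N+1/2})$ at all points $\eta_B\in[\omega/4,\omega/2]$. By (\ref{eq_lead}), these include $2N+1$ points with mutual distances at least $c\omega$. By Lagrange interpolation, the coefficient of $\eta^i$ in $P_\omega-P_{\omega/2}$ is $O(\omega^{N+1/2-i})$.

Let $\omega\to0$ through powers of $\frac12$, and sum these bounds. For $i\le N$, the $i$th coefficient of $P_\omega$ converges to a limit $\kappa_i$, with error $O(\omega^{N+1/2-i})$. For $i>N$, the coefficient itself is $O(\omega^{N+1/2-i})$. Substituting in (\ref{eq_window}),
\begin{align*}
I(\lambda_B)-B=\sum_{i=0}^N\kappa_i\eta_B^i+O\left(\eta_B^{N+1/2}\right).
\end{align*}
The coefficients of such an expansion are unique, so they do not depend on $N$. Applying it with $N+1$ in place of $N$ gives (\ref{eq_all}).

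\begin{thebibliography}{99}

\bibitem{shaviv} D.~Shaviv and A.~\"Ozg\"ur, ``Universally near optimal online power control for energy harvesting nodes,'' {\it IEEE J. Sel. Areas Commun.}, vol.~34, 2016.

\bibitem{srivastava} R.~Srivastava and C.~E. Koksal, ``Basic performance limits and tradeoffs in energy harvesting sensor nodes with finite data and energy storage,'' arXiv:1009.0569.

\bibitem{kaul} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in {\it Proc. IEEE INFOCOM}, 2012.

\bibitem{sun} Y.~Sun, E.~Uysal-Biyikoglu, R.~D. Yates, C.~E. Koksal, and N.~B. Shroff, ``Update or wait: How to keep your data fresh,'' {\it IEEE Trans. Inf. Theory}, vol.~63, 2017.

\bibitem{yates} R.~D. Yates, ``Lazy is timely: Status updates by an energy harvesting source,'' in {\it Proc. IEEE ISIT}, 2015.

\bibitem{elif} B.~T. Bacinoglu and E.~Uysal-Biyikoglu, ``Scheduling status updates to minimize age of information with an energy harvesting sensor,'' in {\it Proc. IEEE ISIT}, 2017; arXiv:1701.08354.

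\bibitem{zheng} X.~Zheng, S.~Zhou, Z.~Jiang, and Z.~Niu, ``Closed-form analysis of non-linear age-of-information in status updates with an energy harvesting transmitter,'' arXiv:1906.00192.

\bibitem{wu} X.~Wu, J.~Yang, and J.~Wu, ``Optimal status update for age of information minimization with an energy harvesting source,'' {\it IEEE Trans. Green Commun. Netw.}, vol.~2, pp.~193--204, 2018.

\bibitem{source} A.~Arafa, J.~Yang, S.~Ulukus, and H.~V. Poor, ``Age-minimal online policies for energy harvesting sensors with incremental battery recharges,'' in {\it Proc. ITA}, 2018; arXiv:1802.02129.

\bibitem{journal} A.~Arafa, J.~Yang, S.~Ulukus, and H.~V. Poor, ``Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies,'' {\it IEEE Trans. Inf. Theory}, vol.~66, 2020; arXiv:1806.07271.

\bibitem{bac1} B.~T. Bacinoglu, Y.~Sun, E.~Uysal-Biyikoglu, and V.~Mutlu, ``Achieving the age-energy tradeoff with a finite-battery energy harvesting source,'' in {\it Proc. IEEE ISIT}, 2018; arXiv:1802.04724.

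\bibitem{bac2} B.~T. Bacinoglu, Y.~Sun, E.~Uysal, and V.~Mutlu, ``Optimal status updating with a finite-battery energy harvesting source,'' {\it J. Commun. Netw.}, vol.~21, 2019; arXiv:1905.06679.

\bibitem{davis} M.~H.~A. Davis, {\it Markov Models and Optimization}. Chapman \& Hall, 1993.

\bibitem{pomeau} Y.~Pomeau and P.~Manneville, ``Intermittent transition to turbulence in dissipative dynamical systems,'' {\it Commun. Math. Phys.}, vol.~74, 1980.

\bibitem{kuehn} C.~Kuehn, ``Scaling of saddle-node bifurcations: Degeneracies and rapid quantitative changes,'' arXiv:0807.1546.

\bibitem{homburg} A.~J. Homburg and T.~Young, ``Jacobson's theorem near saddle-node bifurcations,'' arXiv:math/0105249.

\bibitem{lifshits} M.~Lifshits and E.~Setterqvist, ``Energy of taut strings accompanying Wiener process,'' arXiv:1405.1651.

\end{thebibliography}

\end{document}
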